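# Exact Bandwidth Conditions for Delayed Kalman Fusion Estimation with Random Component Selection in Freely Chosen Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the fusion scheme of Chen, Ho, Hu and Yu, node $i$ sends $r_i$ randomly selected components of its Kalman estimate over a channel with constant delay $d_i$. The fusion center predicts the missing components and forms a weighted sum. We determine how large the $r_i$ must be when each node may choose its coordinates as well as its selection probabilities. We assume that the plant is stabilizable from the noise and detectable from every node, that the delays are known at design time, and that the selections are i.i.d. in time. One node can be made mean-square stable if and only if $r>R(A^{d+1})$, where $A$ is the system matrix, $R=\sum_j(1-\mathfrak m_j^{-2})$, and the $\mathfrak m_j$ are the Mahler measures of the invariant factors. For several nodes, a steady-state fusion estimator exists if and only if the Jordan blocks of $A$ can be divided among the nodes so that each node satisfies this inequality for its own share. Both conditions remain necessary when selection is replaced by any i.i.d. linear compression of the same average rank, with arbitrary gains. If the coordinates are fixed, the one-node existence problem is NP-hard.

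## I. INTRODUCTION

A fusion center (FC) that monitors a cyber-physical system often cannot receive a complete state estimate from every sink node at every step. Chen, Ho, Hu and Yu [1] study a simple remedy. Each node transmits a few components of its local estimate, drawn at random. The FC overwrites those components in a stored prediction, compensates for the delay, and combines the resulting estimates with matrix weights.

The components in [1] belong to whichever state vector was used to write down the model. The scheme runs equally well after a change of coordinates, and different nodes can use different coordinates at no cost in bandwidth. This raises the question answered here: *with the coordinates free, how many components must each node send?*

### A. Related Work

The stability conditions of [1] are sufficient conditions, stated as matrix inequalities for given selection probabilities. They do not say which bandwidths allow suitable probabilities. They also require at least one node to keep the whole state error bounded by itself. Linear compressions that minimize the error of a single fusion step are derived in [2], [3].

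Exact thresholds are known for related channel models. Critical arrival probabilities appear in [4]. For a single-input plant with Mahler measure $\mathfrak m$, Elia [5] obtained the threshold $1-\mathfrak m^{-2}$, and parallel fading channels are treated in [6]. The closest result to our one-node theorem is that of Chen, Wang and Qiu [7]. For continuous-time plants and independent subchannels, they characterize stabilizability by tail-sum inequalities between the channel capacities and the entropies of the cyclic subsystems. A recent majorization approach to Gaussian channels is [8]. We take the cyclic decomposition and the use of tail sums from [7]. Our constraint, however, is on the number of transmitted components. The selections are therefore dependent, and a converse must cover gains that vary with the selection.

Estimators that use the whole reception history [9] and schedulers with unrestricted memory [10] have different thresholds, and our results do not apply to them.

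### B. Contributions

Under the assumptions of Section II, we prove the following.

- Theorem 1 gives the exact bandwidth for one node. In suitable coordinates, overwriting selected components is stable whenever any i.i.d. linear compression of the same average rank is.
- Theorem 2, the main result, gives the exact condition for any number of nodes with unequal bandwidths and delays. It involves only the Jordan form of $A$, and it covers cases in which every individual compensated estimate diverges.
- For equal delays, dividing the bandwidth among $L$ nodes costs at most $L-1$ extra components, and this constant is sharp (Corollary 2).
- With fixed coordinates, the one-node problem is NP-hard. A scheduler with $m$ memory states lowers the one-node threshold by a factor of at most $m$ (Theorem 3).

Section II describes the model. Sections III and IV treat one node and several nodes. Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

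*Notations:* $\mathrm E$ is expectation, $\rho$ is the spectral radius, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Symmetric matrices are compared in the semidefinite order, and $\mathrm{col}$ stacks its arguments. Matrices are real unless stated otherwise. Empty matrices are allowed.

## II. PROBLEM FORMULATION

### A. Component Selection and Delayed Compensation

The plant and the measurements are
$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t),\quad i=1,\dots,L, \tag{1}$$
where $x(t)\in\mathbb R^n$. The noises are independent, zero-mean, Gaussian and white, with covariances $Q_w\ge0$ and $Q_{v_i}>0$. As in [1], $(A,Q_w^{1/2})$ is stabilizable and every $(A,C_i)$ is detectable. Node $i$ computes the Kalman estimate $\hat x_i(t)$, whose error satisfies
$$\tilde x_i(t)=[I-K_i(t)C_i][A\tilde x_i(t-1)+w(t-1)]-K_i(t)v_i(t). \tag{2}$$
The gain converges to a limit $K_i$ that does not depend on the initial covariance, and $\rho((I-K_iC_i)A)<1$.

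Node $i$ has an integer bandwidth $1\le r_i\le n$ and an integer delay $d_i\ge0$. Put $k_i=d_i+1$ and $M_i=A^{k_i}$. For $t\ge k_i$, the FC computes the compensating state estimate (CSE)
$$\hat x_i^c(t)=A^{d_i}\big\{\Pi_i(t-d_i)\hat x_i(t-d_i)+[I-\Pi_i(t-d_i)]A\hat x_i^c(t-k_i)\big\}. \tag{3}$$
The matrices $\Pi_i(t)$ are i.i.d. in time, independent across nodes, and independent of the noises. We consider two classes of designs.

- In a *selection design*, $\Pi_i(t)=T_i^{-1}H_i(t)T_i$. Here $T_i$ is a fixed invertible matrix and $H_i(t)$ is a random diagonal 0–1 matrix with exactly $r_i$ ones. The node thus sends $r_i$ components of $T_i\hat x_i(t)$. The scheme of [1] is the case $T_i=I$.
- In a *linear design*, $\Pi_i(t)$ is any square-integrable random matrix with $\mathrm E\,\mathrm{rank}\,\Pi_i(t)\le r_i$. This allows a random compression matrix followed by any gain that depends on it.

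The fusion estimate is
$$\hat x(t)=\sum_i\Omega_i(t)\hat x_i^c(t),\qquad \sum_i\Omega_i(t)=I, \tag{4}$$
with deterministic weights. Write $\tilde x=x-\hat x$, $\tilde x_i^c=x-\hat x_i^c$ and $P(t)=\mathrm E\{\tilde x(t)\tilde x^T(t)\}$. The *initial data* $x(0)$, $\hat x_i(0)$ and $\hat x_i^c(0),\dots,\hat x_i^c(d_i)$ are square-integrable and independent of the noises and of the $\Pi_i(t)$.

### B. Problem of Interest

For a square-integrable random matrix $G$, let $\mathcal L_G(X)=\mathrm E\{GXG^T\}$, and let $\rho_2(G)$ be the spectral radius of $\mathcal L_G$. If $\Phi_j$ is a product of $j$ independent copies of $G$, then $\rho_2(G)=\lim_j(\mathrm E\|\Phi_j\|^2)^{1/j}$.

By (3), the matrix that carries $\tilde x_i^c(t-k_i)$ into $\tilde x_i^c(t)$ is
$$G_i(t)=A^{d_i}[I-\Pi_i(t-d_i)]A,\qquad\text{and}\qquad \mathrm E\,\mathrm{rank}(G_i-M_i)\le r_i. \tag{5}$$
The $i$th CSE is *stable* if $\rho_2(G_i)<1$. A *steady-state fusion estimator* (SFE) is an estimator (4) with constant weights for which $P(t)$ converges to a finite limit independent of the initial data. The steady-state estimator of [1] is an SFE. The two problems are:

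1) For which $r$ and $d$ does some design make one CSE stable?

2) For which $r_1,\dots,r_L$ and $d_1,\dots,d_L$ does some design admit an SFE?

For the converse results, we *perturb* the initial data by adding to every $\hat x_i^c(s)$, $0\le s\le d_i$, a zero-mean vector with covariance $\epsilon I>0$. These vectors are independent of each other and of everything else. By (5), the perturbation increases $P(t)$ by exactly
$$\epsilon\sum_i\Omega_i(t)\,\mathcal L_{G_i}^{\lfloor t/k_i\rfloor}(I)\,\Omega_i^T(t). \tag{6}$$

## III. BANDWIDTH REQUIRED BY ONE NODE

Let $N$ be a complex square matrix. Let $\ell_j(\mu)$ be the length of its $j$th longest Jordan block at $\mu$, or zero if there is no such block. Define
$$\mathfrak m_j(N)=\prod_{|\mu|>1}|\mu|^{\max\{\ell_j(\mu),\,\ell_j(\bar\mu)\}},\qquad R(N)=\sum_{j\ge1}\big(1-\mathfrak m_j(N)^{-2}\big). \tag{7}$$
If $N$ is real, with invariant factors ordered so that $p_{j+1}$ divides $p_j$, then $\mathfrak m_j$ is the Mahler measure of $p_j$. That is, it is the product of the moduli of the roots of $p_j$ outside the unit circle.

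The number of blocks at $\mu$ of length at least $\ell$ is the dimension of
$$\mathcal K(N,\mu,\ell)=\ker(N-\mu I)\cap\mathrm{im}(N-\mu I)^{\ell-1}. \tag{8}$$
Hence restricting $N$ to an invariant subspace cannot increase $R$.

**Lemma 1.** (i) The following are equivalent: $\rho_2(G)<1$; $\mathcal L_G^j(I)\to0$; $\mathcal L_G(X)<X$ for some $X>0$; and $\mathrm E\{G^TYG\}<Y$ for some $Y>0$.

(ii) If $G$ is block triangular with diagonal blocks $G_a$, then $\rho_2(G)=\max_a\rho_2(G_a)$.

*Proof:* Part (i) is the standard mean-square Lyapunov theorem; see [11, Ch. 3]. For (ii), $\mathrm E\{G\otimes G\}$ is block triangular with diagonal blocks $\mathrm E\{G_a\otimes G_b\}$. The Cauchy–Schwarz inequality bounds their spectral radii by $(\rho_2(G_a)\rho_2(G_b))^{1/2}$, with equality when $a=b$. ∎

**Lemma 2.** Let $\varphi(N)=\sum_{\sigma_j(N)>1}(1-\sigma_j(N)^{-2})$. For every real square $N$,
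$$R(N)=\inf_{S\ \text{invertible}}\varphi(SNS^{-1}).$$
In particular, $R(N_1\oplus N_2)\le R(N_1)+R(N_2)$ for real $N_1,N_2$.

*Proof:* Appendix A.1.

**Lemma 3.** Let $N$ be real and $r>0$.

(i) If $\Delta\ge0$, $\mathrm{Tr}\,\Delta\le r$ and $N^T(I-\Delta)N<I$, then $R(N)<r$.

(ii) Let $\mathrm E\,\mathrm{rank}(G-N)\le r$. If $\rho_2(G)<1$, then $R(N)<r$. If $\rho_2(G)\le1$, then $R(N)\le r$.

(iii) If $R(N)<r$, there are an invertible $S$ and numbers $\gamma_j\in[0,1]$ with $\sum_j\gamma_j<r$ such that $\rho_2((I-H)SNS^{-1})<1$ for every random diagonal 0–1 matrix $H$ with $\mathrm EH_{jj}\ge\gamma_j$ for all $j$.

*Proof:* Appendix A.2.

Only the marginal probabilities enter part (iii). This is why the requirement of exactly $r$ components per step costs nothing.

**Theorem 1.** For one node with bandwidth $r$ and delay $d$, the following are equivalent:

(a) some selection design makes the CSE stable;

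(b) some linear design makes the CSE stable;

(c) $R(A^{d+1})<r$.

*Proof:* Clearly (a) implies (b), and (b) implies (c) by (5) and Lemma 3(ii).

Assume (c), and apply Lemma 3(iii) to $M=A^{d+1}$. Increase the $\gamma_j$ within $[0,1]$ until their sum is $r$. The vector $(\gamma_j)$ then lies in the polytope whose vertices are the 0–1 vectors with $r$ ones, so it is the mean of a distribution on these vectors. Use this distribution for $H$ and take $T=S$. Then $\rho_2((I-\Pi)M)<1$. A product of $j+1$ copies of $G$ equals $A^d$, times a product of $j$ copies of $(I-\Pi)M$, times an independent copy of $(I-\Pi)A$. Hence $\rho_2(G)<1$. ∎

**Corollary 1.** Let $\lambda_*$ be the smallest eigenvalue modulus of $A$ that exceeds one, assuming there is one. Let $g(k)$ be the largest geometric multiplicity of an eigenvalue of $A^k$ of modulus greater than one. A stable design for one node exists if $g(d+1)\le r$. When $\lambda_*^{2(d+1)}\ge r+1$, it exists only in that case. The set of admissible delays is therefore eventually periodic.

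*Proof:* By (7), $g(k)(1-\lambda_*^{-2k})\le R(A^k)<g(k)$. The function $g$ is periodic, because each relation $\lambda^k=\mu^k$ between nonzero eigenvalues holds either for no $k\geq1$ or exactly for the multiples of one integer. ∎

**Remark 1.** For a generic $A$, one component suffices at every delay. More are needed only when unstable modes are repeated, as in a plant made of identical subsystems, or when taking the power $d+1$ makes them coincide. That power comes from recursion (3), which restarts from an estimate $d+1$ steps old. If the FC instead runs the delay-free recursion on the delayed data and then predicts $d$ steps ahead, the relevant quantity is $R(A)$.

## IV. BANDWIDTH REQUIRED BY THE FUSION ESTIMATOR

### A. Existence of a Steady-State Estimator

An *allocation* is a partition of the complex Jordan blocks of $A$ into $L$ groups, some of which may be empty. Let $J_i$ be the direct sum of the blocks in group $i$. The *load* of node $i$ is $R(J_i^{k_i})$.

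A general design need not respect any such partition. The errors that a node controls need not form a subsystem of the plant, and different nodes act on different powers of $A$. The next two lemmas deal with these difficulties in turn.

**Lemma 4.** Let $\mathrm E\,\mathrm{rank}(G-M)\le r$ with $r>0$. Let $U$ be a subspace that is almost surely invariant under $G$, and let $\bar G$ be the map induced on $\mathbb R^n/U$. There are matrices $F,N$ with
$$FM=NF,\qquad \ker F\subseteq U,$$
such that $\rho_2(\bar G)<1$ implies $R(N)<r$, and $\rho_2(\bar G)\le1$ implies $R(N)\le r$.

*Proof:* Appendix A.3.

**Lemma 5.** For numbers $b_1,\dots,b_L$, the following are equivalent:

(a) some allocation has $R(J_i^{k_i})\le b_i$ for all $i$;

(b) there are real matrices $F_i,N_i$ with
$$F_iM_i=N_iF_i,\qquad R(N_i)\le b_i\quad\text{for all } i,\qquad \bigcap_i\ker F_i=\{0\}. \tag{9}$$

*Proof:* Appendix A.4.

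**Theorem 2.** Under the assumptions of Section II, the following are equivalent:

(a) some selection design admits an SFE;

(b) some linear design admits an SFE;

(c) there is an allocation with
$$R\big(J_i^{\,d_i+1}\big)<r_i,\qquad i=1,\dots,L. \tag{10}$$

Moreover, suppose that every allocation has a node with $R(J_i^{d_i+1})>r_i$. Then, for every linear design and all perturbed initial data, there are $c>0$ and $\theta>1$ such that $\mathrm{Tr}\,P(t)\ge c\,\theta^t$ for all $t$ and all deterministic, possibly time-varying, weights.

*Proof:* Appendix A.5.

The proof gives the following construction.

**Algorithm 1** (for an allocation satisfying (10))

1. Construct $F_i,N_i$ as in A.4.
2. Solve $\sum_i\Lambda_iF_i=I$ and set $\Omega_i=\Lambda_iF_i$.
3. Choose $V_i$ whose rows are a basis of the row space of $F_iA^{d_i}$, and solve $V_iM_i=N_i'V_i$ for $N_i'$.
4. Apply Lemma 3(iii) to $N_i'$, obtaining $S_i$ and $(\gamma_j)$. Complete $S_iV_i$ to an invertible $T_i$ by appending rows.
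5. Select $r_i$ components at each step, including the $j$th with probability at least $\gamma_j$.

**Remark 2.** The optimal time-varying weights of [1] do at least as well as the constant ones, so their mean-square error is bounded under (10). The last part of Theorem 2 also covers those weights. It leaves open whether time-varying weights can give a bounded error on the boundary, where (10) can be met only with some equalities.

**Corollary 2.** Let all delays equal $d$, and put $M=A^{d+1}$. A design with an SFE exists only if $\sum_ir_i>R(M)$. One exists whenever $\sum_ir_i>R(M)+L-1$. The constant $L-1$ cannot be reduced.

*Proof:* Under (10), Lemma 5 exhibits $M$ as a restriction of $\bigoplus_iN_i$ with $R(N_i)<r_i$. Hence $R(M)\le\sum_iR(N_i)<\sum_ir_i$.

For sufficiency, put $M$ in rational canonical form. Its companion blocks have costs $1-\mathfrak m_j^{-2}<1$, and $R$ of any subcollection is the sum of its costs. Give blocks to node 1 until the next one would bring the total to $r_1$ or more. Continue with node 2, and so on, and let node $L$ take the remainder. Each node that has been filled carries more than $r_i-1$. Node $L$ therefore carries nothing, or at most $R(M)-\sum_{i<L}(r_i-1)<r_L$. The projections onto these subcollections satisfy (9) with $b_i=R(N_i)<r_i$.

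For sharpness, take $d=0$, all $r_i=r$, and $A=\sqrt{r+1}\,I_{Lr+1}$. Some node receives at least $r+1$ blocks, so its load is at least $r$. Yet $Lr-R(A)=(L-1)r/(r+1)$, which tends to $L-1$. ∎

### B. Fixed Coordinates and Schedulers with Memory

We now examine two assumptions behind Theorem 1: free coordinates and i.i.d. selection.

An *$m$-state scheduler* has a state $\chi(t)\in\{1,\dots,m\}$. Given the past, it draws $(\Pi(t),\chi(t+1))$ from a finitely supported distribution that depends only on $\chi(t)$, and always has $\mathrm{rank}\,\Pi(t)\le r$. With $k=d+1$, it makes the CSE stable if $\mathrm E\|G(jk)\cdots G(2k)G(k)\|^2\to0$ for every value of $\chi(1)$.

**Theorem 3.** Consider one node.

(i) Fix $T=I$, $d=0$ and $r=n-1$. Given a rational matrix $A$, it is NP-hard to decide whether some selection probabilities make the CSE stable.

(ii) If an $m$-state scheduler makes the CSE stable, then $mr>R(A^{d+1})$. The factor $m$ cannot be replaced by a smaller constant.

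*Proof:* Appendix A.6.

## V. NUMERICAL EXAMPLES

All values below are computed from closed formulas.

**Example 1.** Take the plant of [1, Example 1],
$$A_0=\begin{bmatrix}1.25&0\\1&1.1\end{bmatrix},\qquad r=1,\qquad k=d+1.$$
In the original coordinates, let the first component be sent with probability $\gamma$. Lemma 1(ii) gives
$$\rho_2(G)=\max\{(1-\gamma)1.25^{2k},\ \gamma\,1.1^{2k}\}.$$
For $d=0$, stability means $0.36<\gamma<1/1.21$, in agreement with Table I of [1]. For $d\ge2$, no $\gamma$ works, since $1.25^{-6}+1.1^{-6}<1$.

With free coordinates, every delay is admissible. Put $a=1.25^k$, $b=1.1^k$ and $\cos\phi=(a+b)/(1+ab)$. Comparing traces and determinants shows that, for some $T$,
$$TA_0^kT^{-1}=\begin{bmatrix}ab&0\\0&1\end{bmatrix}\begin{bmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix}.$$
The rows are orthogonal, so by A.2 every $\gamma$ with $1-(ab)^{-2}<\gamma<1$ gives a stable CSE.

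**Example 2.** Let the plant consist of $\nu$ uncoupled copies of $A_0$. Two nodes have $r_1=r_2=3$, $d_1=1$ and $d_2=2$. By (7), a node's load is obtained by pairing as many of its 1.25-blocks with 1.1-blocks as possible and adding the following costs.

| | Pair | Unpaired 1.25-block | Unpaired 1.1-block |
|---|---|---|---|
| Node 1 | 0.7202 | 0.5904 | 0.3170 |
| Node 2 | 0.8520 | 0.7379 | 0.4355 |

For $\nu=7$, giving four pairs to node 1 and three to node 2 produces loads 2.881 and 2.556. An SFE therefore exists, although neither node could be stable by itself.

For $\nu=8$, loads of at most 3 would force the 1.25-blocks to be split as $(5,3)$ or $(4,4)$. In the first case node 1 has no room for a 1.1-block, and in the second case node 2 has none. The other node must then take all eight 1.1-blocks, and its load exceeds 3. From perturbed initial data, the error thus diverges exponentially for every linear design.

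In the original coordinates, the calculation of Example 1 shows that a stable CSE requires $\nu\le3$ at node 1 and $\nu\le2$ at node 2. The criteria of [1] therefore cannot apply beyond $\nu=3$.

**Example 3.** Let $A=\left[\begin{smallmatrix}0&-2\\2&0\end{smallmatrix}\right]$ and $r=1$. For even $d$, $R(A^k)=1-16^{-k}<1$. For odd $d$, $A^k=\pm2^kI$ and $R(A^k)=2(1-4^{-k})>1$. A stable design exists exactly when the delay is even.

## VI. CONCLUSIONS

With free coordinates and i.i.d. selections, the existence of a steady-state fusion estimator built from (3) reduces to a finite allocation problem for the Jordan blocks of the plant. Selecting and overwriting components attains the same limit as general i.i.d. linear compression. These results concern stability only. The coordinate changes may be ill-conditioned, and the smallest steady-state error for a given bandwidth remains to be determined.

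## APPENDIX

### A.1: Proof of Lemma 2

*Lower bound.* Since $R$ is invariant under similarity, it suffices to show $\varphi(N)\ge R(N)$. Let $N$ be $q\times q$, with invariant factors $p_1,\dots,p_q$, some possibly equal to 1.

Fix $l$. Obtain $N'$ by replacing $\sigma_1,\dots,\sigma_{l-1}$ by zero in a singular value decomposition of $N$. Then $\mathrm{rank}(N-N')\le l-1$. Expanding the determinant of $(zI-N)+(N-N')$ expresses $\det(zI-N')$ as a linear combination of minors of $zI-N$ of order at least $q-l+1$. Each such minor is divisible by $p_l\cdots p_q$, and hence so is $\det(zI-N')$. This step is a form of the interlacing of invariant factors [12].

Weyl's inequality [13, Thm. 3.3.2] bounds the product of the $j$ largest eigenvalue moduli by the product of the $j$ largest singular values. Applied to $N'$, it gives
$$\prod_{j\ge l}\mathfrak m_j(N)\le\prod_{j\ge l}\max\{1,\sigma_j(N)\}. \tag{11}$$

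Put $c_j=\log\max\{1,\sigma_j\}$, $h_j=\log\mathfrak m_j$ and $f(c)=1-e^{-2c}$. The numbers $a_j=f'(c_j)$ are positive and nondecreasing in $j$. With $a_0=0$, concavity of $f$ and (11) yield
$$\varphi(N)-R(N)\ge\sum_ja_j(c_j-h_j)=\sum_l(a_l-a_{l-1})\sum_{j\ge l}(c_j-h_j)\ge0.$$

*Upper bound.* Over $\mathbb R$, $N$ is similar to $N_0\oplus B_1\oplus B_2\oplus\cdots$. Here $\rho(N_0)\le1$, and $B_j$ is the companion matrix of the factor of $p_j$ whose roots have modulus greater than one. The function $\varphi$ is additive over direct sums.

For every $\delta>0$, $N_0$ is similar to a matrix of norm at most $1+\delta$. Its contribution can therefore be made arbitrarily small.

For $B=B_j$, take a cyclic vector $b$ and set
$$X=\sum_{t\ge1}B^{-t}bb^T(B^{-t})^T>0 .$$
Then $BXB^T=X+bb^T$. The matrix $\tilde B=X^{-1/2}BX^{1/2}$ thus has $\tilde B\tilde B^T$ equal to $I$ plus a positive semidefinite matrix of rank one. Its singular values are $|\det B|=\mathfrak m_j,1,\dots,1$, so $\varphi(\tilde B)=1-\mathfrak m_j^{-2}$.

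Subadditivity follows by using block diagonal $S$. ∎

### A.2: Proof of Lemma 3

(i) Let $u_j$ be orthonormal left singular vectors of $N$. Testing the hypothesis on the right singular vectors gives $\sigma_j^2(1-u_j^T\Delta u_j)<1$. Hence $u_j^T\Delta u_j>1-\sigma_j^{-2}$ whenever $\sigma_j>1$. If there is such a $j$, summation gives $\varphi(N)<\mathrm{Tr}\,\Delta\le r$. Otherwise $\varphi(N)=0<r$. Now apply Lemma 2.

(ii) Let $\rho_2(G)<1$. By Lemma 1(i), after a common similarity of $G$ and $N$ we have $\mathrm E\{G^TG\}<I$. Let $Q$ be the orthogonal projector onto the range of $G-N$. Then $(I-Q)G=(I-Q)N$, so
$$G^TG\ge N^T(I-Q)N .$$
Part (i) applies with $\Delta=\mathrm EQ$.

If $\rho_2(G)\le1$, apply this result to $\eta G$ and $\eta N$ with $0<\eta<1$. By (7), $R(\eta N)\to R(N)$ as $\eta\to1$.

(iii) By Lemma 2, choose $\tilde N=SNS^{-1}$ with $\varphi(\tilde N)<r$. A further orthogonal similarity gives $\tilde N\tilde N^T=\mathrm{diag}\{\sigma_j^2\}$. Choose $\gamma_j\in[0,1]$ with $(1-\gamma_j)\sigma_j^2<1$ and $\sum_j\gamma_j<r$. Then
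$$\mathrm E\{(I-H)\tilde N\tilde N^T(I-H)\}=\mathrm{diag}\{(1-\mathrm EH_{jj})\sigma_j^2\}<I,$$
and Lemma 1(i) applies. ∎

### A.3: Proof of Lemma 4

If $U=\mathbb R^n$, take $F$ and $N$ empty. Otherwise let $F_0$ have full row rank and kernel $U$, so that $F_0G=\bar GF_0$. Extend it to $F=\mathrm{col}\{F_0,F_1\}$, whose rows are a basis of the span of the rows of all $F_0M^j$, $j\ge0$. Then $\ker F\subseteq U$, and
$$FM=NF\quad\text{for some}\quad N=\begin{bmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{bmatrix}.$$

Since $[I\ \ 0]N^jF=F_0M^j$, the pair $([I\ \ 0],N)$ is observable. The pair $(N_{12},N_{22})$ is then observable too: an unobservable eigenvector $v$ of the latter would give an unobservable eigenvector $\mathrm{col}\{0,v\}$ of the former. By pole placement, choose $Z$ so that $N_{22}-ZN_{12}$ is nilpotent.

Set $D=[N_{11}-\bar G\ \ \ N_{12}]$. We have $DF=F_0(M-G)$, and $F$ has full row rank, so $\mathrm{rank}\,D\le\mathrm{rank}(G-M)$. Define
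$$G'=N-\begin{bmatrix}I\\Z\end{bmatrix}D=\begin{bmatrix}\bar G&0\\ *&N_{22}-ZN_{12}\end{bmatrix}.$$
Then $\mathrm E\,\mathrm{rank}(G'-N)\le r$, and $\rho_2(G')=\rho_2(\bar G)$ by Lemma 1(ii). Lemma 3(ii) gives both conclusions. ∎

### A.4: Proof of Lemma 5

*(a) implies (b).* Compute the lengths $\ell_j(\mu)$ for $J_i^{k_i}$. Let $N_i$ be a real matrix whose block lengths at each $\mu$ are $\max\{\ell_j(\mu),\ell_j(\bar\mu)\}$. Then $R(N_i)=R(J_i^{k_i})$, and $J_i^{k_i}$ is similar to a restriction of $N_i$ to a complex invariant subspace.

Compose this embedding with the projection of $\mathbb C^n$ onto the blocks in group $i$. This gives complex matrices $\hat F_i$ with $\hat F_iM_i=N_i\hat F_i$ and no common nonzero kernel vector.

Because $M_i$ and $N_i$ are real, $F_i(\tau)=\mathrm{Re}\,\hat F_i+\tau\,\mathrm{Im}\,\hat F_i$ satisfies the same equation for every $\tau$. Some $n\times n$ minor of $\mathrm{col}_i\{F_i(\tau)\}$ is nonzero at $\tau=\sqrt{-1}$. It is a polynomial in $\tau$, so it is nonzero at some real $\tau$.

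*(b) implies (a).* Fix Jordan bases of $A$ and of every $N_i$. Consider a block $\beta$ of $A$ with eigenvalue $\lambda$, $|\lambda|>1$, length $\ell$ and eigenvector $u_\beta$. Its $k_i$th power is similar to one block of length $\ell$ at $\lambda^{k_i}$, with the same eigenvector. Thus $u_\beta\in\mathcal K(M_i,\lambda^{k_i},\ell)$, and (9) gives
$$F_iu_\beta\in\mathcal K(N_i,\lambda^{k_i},\ell).$$
This space is spanned by the eigenvectors of the blocks of $N_i$ at $\lambda^{k_i}$ that have length at least $\ell$.

Form a matrix with one column for each such $\beta$ and one row for each Jordan block of each $N_i$. Its column $\beta$ lists the coefficients of $F_1u_\beta,\dots,F_Lu_\beta$ on those eigenvectors. The $u_\beta$ are independent and $\mathrm{col}_i\{F_i\}$ is injective, so this matrix has full column rank. A nonzero term in the expansion of a nonzero maximal minor matches the columns to distinct rows through nonzero entries.

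Allocate $\beta$ to the node that owns its matched row. Allocate the blocks with $|\lambda|\le1$ arbitrarily. Each block of $J_i^{k_i}$ at $|\mu|>1$ is now matched to a separate block of $N_i$ at $\mu$ that is at least as long. Hence $\ell_j(\mu)$ for $J_i^{k_i}$ is at most $\ell_j(\mu)$ for $N_i$. The lengths for the real matrix $N_i$ agree at $\mu$ and $\bar\mu$, so (7) gives $R(J_i^{k_i})\le R(N_i)$. ∎

### A.5: Proof of Theorem 2

It is immediate that (a) implies (b).

*Step 1: (c) implies (a).* Take $F_i,N_i$ from Lemma 5 with $R(N_i)<r_i$. Choose $\Lambda_i$ with $\sum_i\Lambda_iF_i=I$, and set $\Omega_i=\Lambda_iF_i$.

Write $F_iA^{d_i}=B_iV_i$, where $B_i$ has full column rank and $V_i$ has full row rank. Since $F_iA^{d_i}M_i=N_iF_iA^{d_i}$, we have $V_iM_i=N_i'V_i$, where $N_i'$ represents the restriction of $N_i$ to the range of $B_i$. Thus $R(N_i')<r_i$. After a change of basis in this factorization, Lemma 3(iii) holds for $N_i'$ with $S=I$.

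Complete $V_i$ to an invertible $T_i$ by appending rows. As in the proof of Theorem 1, choose a distribution of $H_i$ with exactly $r_i$ ones whose leading marginals are at least the $\gamma_j$. Let $H_i'$ be the corresponding leading block of $H_i$. Then
$$V_i\Pi_i=H_i'V_i,\qquad \rho_2((I-H_i')N_i')<1. \tag{12}$$

Define
$$W(g,t)=\sum_{l=1}^gA^{l-1}w(t-l),\qquad e_i(t)=\Pi_i(t)\tilde x_i(t)+[I-\Pi_i(t)][A\tilde x_i^c(t-1)+w(t-1)].$$
Equations (1) and (3) give $\tilde x_i^c(t)=A^{d_i}e_i(t-d_i)+W(d_i,t)$. Put $z_i=V_ie_i$. For $t>\max_ik_i$, (12) yields
$$z_i(t)=[I-H_i'(t)][N_i'z_i(t-k_i)+V_iW(k_i,t)]+H_i'(t)V_i\tilde x_i(t), \tag{13}$$
$$\tilde x(t)=\sum_i\big[\Lambda_iB_iz_i(t-d_i)+\Omega_iW(d_i,t)\big]. \tag{14}$$

Let $\zeta(t)$ stack the last $\max_ik_i$ process noises $w(t-1),w(t-2),\dots$, all $\tilde x_i(t)$, and all $z_i(t),\dots,z_i(t-d_i)$, in that order. By (2) and (13), for large $t$,
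$$\zeta(t)=\mathcal A(t)\zeta(t-1)+\mathcal B(t)\,\mathrm{col}\{w(t-1),v_1(t),\dots,v_L(t)\}.$$
The coefficient pair, the previous state and the new noise are mutually independent. The second moment of $\zeta$ therefore obeys an affine recursion. Its coefficients converge, because the Kalman gains do.

With the limiting gains, $\mathcal A$ is block triangular. Its diagonal blocks are a nilpotent shift, the stable matrices $(I-K_iC_i)A$, and one cyclic block for each $z_i$. A product of $k_i$ copies of this cyclic block is block diagonal, and each of its diagonal blocks is distributed as $(I-H_i')N_i'$. Lemma 1(ii) and (12) give $\rho_2(\mathcal A)<1$.

The affine recursion is thus eventually a uniform contraction in a suitable norm. It converges to the unique fixed point of the limiting recursion. By (14), $P(t)$ converges to a limit independent of the initial data.

*Step 2: (b) implies (c).* Write $\mathcal L_i=\mathcal L_{G_i}$. Perturbing the initial data does not change the limit of $P(t)$. By (6), $\Omega_i\mathcal L_i^j(I)\Omega_i^T\to0$ for every $i$. The rows of $\Omega_i$ therefore belong to the subspace
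$$\mathcal S_i=\{a:\ a^T\mathcal L_i^j(I)a\to0\}.$$
Put $U_i=\mathcal S_i^\perp$. Since $\sum_i\Omega_i=I$, we have $\bigcap_iU_i=\{0\}$.

For $a\in\mathcal S_i$, let $Y=\mathrm E\{G_i^Taa^TG_i\}$. Then
$$\mathrm{Tr}\{Y\mathcal L_i^j(I)\}=a^T\mathcal L_i^{j+1}(I)a\to0,$$
so the range of $Y$ lies in $\mathcal S_i$. The vector $G_i^Ta$ lies in this range almost surely. Hence $U_i$ is almost surely invariant under $G_i$.

Let the rows of $F_0$ be a basis of $\mathcal S_i$. The induced map $\bar G_i$ satisfies
$$\mathcal L_{\bar G_i}^j(F_0F_0^T)=F_0\mathcal L_i^j(I)F_0^T\to0,$$
so $\rho_2(\bar G_i)<1$. By (5) and Lemma 4, there are $F_i,N_i$ satisfying (9) with $b_i=R(N_i)<r_i$. Lemma 5 gives (10).

*Step 3: exponential divergence.* For each $i$, consider the almost surely $G_i$-invariant subspaces whose quotient map has $\rho_2\le1$. The whole space is one of them. Let $U_i$ be one of least dimension.

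If $\bigcap_iU_i=\{0\}$, Lemmas 4 and 5 give an allocation with all loads at most $r_i$, contrary to the hypothesis. So there is a unit vector $u\in\bigcap_iU_i$.

Let $\hat G$ be the restriction of $G_i$ to $U_i$. We claim that $\mathcal L_{\hat G}(X)>X$ for some $X>0$ on $U_i$. Otherwise, the subspace of pairs $(X,\mathcal L_{\hat G}(X)-X)$ misses the open cone of positive definite pairs. Separation then gives $Y',Y\ge0$, not both zero, with
$$\mathrm E\{\hat G^TY\hat G\}=Y-Y'.$$
In particular $Y\ne0$, and $\ker Y$ is a proper subspace of $U_i$ that is almost surely invariant. On $U_i/\ker Y$, the form $Y$ is positive definite and does not increase in expectation, so the induced map has $\rho_2\le1$. By Lemma 1(ii), the same holds on $\mathbb R^n/\ker Y$. This contradicts minimality and proves the claim.

Extend $X$ by zero on $U_i^\perp$ and scale it so that $X\le I$. There are $c_i>0$ and $\theta_i>1$ with $X\ge c_iuu^T$ and $\mathcal L_i(X)\ge\theta_iX$. Hence $\mathcal L_i^j(I)\ge c_i\theta_i^juu^T$, and (6) gives
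$$\mathrm{Tr}\,P(t)\ge\epsilon\sum_ic_i\,\theta_i^{\lfloor t/k_i\rfloor}\|\Omega_i(t)u\|^2 .$$
Finally, $\sum_i\Omega_i(t)u=u$ implies $\sum_i\|\Omega_i(t)u\|^2\ge1/L$. ∎

### A.6: Proof of Theorem 3

(i) Take a graph on $n\geq2$ vertices with independence number $\alpha$, and an integer $\kappa\ge2$. Let $B$ be the identity plus the adjacency matrix. Put $A=\beta B$, where $\beta=\lceil2\kappa\sqrt{\kappa-1}\,\rceil/(2\kappa)$, so that $\kappa-1\le\beta^2<\kappa$.

Let $q_j$ be the probability that component $j$ is the one omitted, and let $D=\mathrm{diag}\{q_j\}$. The map $\mathcal L_G$ takes values in the diagonal matrices and acts on their diagonals as $\beta^2DB$. Using the Rayleigh quotient at the unit vector $(\sqrt{q_j})$,
$$\rho_2(G)=\beta^2\rho(D^{1/2}BD^{1/2})\ge\beta^2q^TBq\ge\beta^2/\alpha .$$
The last step is the Motzkin–Straus theorem [14], which states that the minimum of $q^TBq$ over probability vectors is $1/\alpha$. Equality holds throughout when $q$ is uniform on a maximum independent set. Stabilizing probabilities therefore exist if and only if $\alpha\ge\kappa$, and deciding this is NP-hard.

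(ii) Observe the scheduler every $k$ steps. Each transition produces a matrix $G$ with $\mathrm{rank}(G-M)\le r$, where $M=A^k$, and moves the state from $\chi$ to $\chi'$. Stability says that the iterates of the positive linear map
$$(Y_s)_s\mapsto\big(\mathrm E\{G^TY_{\chi'}G\mid\chi=s\}\big)_s$$
tend to zero from $(I,\dots,I)$. Its spectral radius is therefore less than one. Summing the iterates gives $Y_s>0$ with $Y_s>\mathrm E\{G^TY_{\chi'}G\mid\chi=s\}$.

Give $\chi$ a stationary distribution $\pi$ of the sampled chain, so that $\chi'$ also has distribution $\pi$. After a similarity, $\sum_s\pi_sY_s=I$. Then $\pi_s\|Y_s\|\le1$ and $\mathrm E\{G^TY_{\chi'}G\}<I$.

Let $Q$ be the orthogonal projector onto the range of $Y_{\chi'}^{1/2}(G-M)$, and put $\Delta=\mathrm E\{Y_{\chi'}^{1/2}QY_{\chi'}^{1/2}\}$. As in A.2,
$$M^T(I-\Delta)M\le\mathrm E\{G^TY_{\chi'}G\}<I,\qquad \mathrm{Tr}\,\Delta\le r\sum_s\pi_s\|Y_s\|\le mr .$$
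Lemma 3(i) gives $R(M)<mr$.

For sharpness, take $d=0$ and $A=\lambda I_{mr}$. Cycling through $m$ disjoint groups of $r$ components makes the product of $m$ successive matrices $G(t)$ vanish, for every $\lambda$. Meanwhile $R(A)=mr(1-\lambda^{-2})\to mr$ as $\lambda\to\infty$. ∎

## REFERENCES

[1] B. Chen, D. W. C. Ho, G. Hu and L. Yu, "Delay-dependent distributed Kalman fusion estimation with dimensionality reduction in cyber-physical systems," arXiv:1802.03122, 2018.

[2] I. D. Schizas, G. B. Giannakis and Z.-Q. Luo, "Distributed estimation using reduced-dimensionality sensor observations," *IEEE Trans. Signal Process.*, vol. 55, no. 8, 2007.

[3] R. Forsling, F. Gustafsson, Z. Sjanic and G. Hendeby, "Decentralized state estimation in a dimension-reduced linear regression," arXiv:2210.06947, 2022.

[4] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

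[5] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, no. 3, 2005.

[6] N. Xiao, L. Xie and L. Qiu, "Feedback stabilization of discrete-time networked systems over fading channels," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[7] W. Chen, S. Wang and L. Qiu, "When MIMO control meets MIMO communication: A majorization condition for networked stabilizability," arXiv:1408.3500, 2014.

[8] S. Jin, J. Li, S. Hara and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[9] T. Sui, D. Marelli, X. Sun and M. Fu, "Multi-sensor state estimation over lossy channels using coded measurements," arXiv:1905.11477, 2019.

[10] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," *IEEE Trans. Autom. Control*, vol. 68, no. 7, 2023.

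[11] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[12] R. C. Thompson, "Invariant factors under rank one perturbations," *Canad. J. Math.*, vol. 32, 1980.

[13] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[14] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.
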